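# Scaling and Proximity of Discrete 2-convex Functions beyond Hereditary Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige and Tardella proved scalability and the proximity bound $n(k-1)$ for discrete 2-convex functions with a locally hereditary orientation. We find separate and more general reasons for these two properties.

Scalability holds for every translation-invariant orientation. Conversely, a translation-invariant weak midpoint inequality at distance two is preserved by scaling only if it is a 2-convexity inequality.

Proximity is governed by zero-sum sequences. For a function with a simultaneous exchange property, a minimizer over a coset of a finite-index subgroup $\Lambda$ lies within distance $D(\mathbb Z^n/\Lambda)-1$ of a global minimizer, where $D$ is the Davenport constant. This bound is sharp, and it equals $n(k-1)$ when $\Lambda=k\mathbb Z^n$ and $k$ is a prime power. The exchange property holds for M$^\natural$-convex, L$^\natural$-convex, globally discrete midpoint convex, and directed discrete midpoint convex functions. We also obtain the bound $n(k-1)$, for every $k$ and under local minimality alone, for new classes that include all integrally convex quadratic-plus-separable functions on boxes. For general discrete 2-convex functions no bound depending only on the group exists.

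**Keywords:** Discrete convex functions, discrete 2-convexity, parallelogram inequality, scalability, proximity, Davenport constant

**MSC:** 90C27 · 90C25 · 11B75

## 1. Introduction

A convex function on $\mathbb R^n$ stays convex when its variables are multiplied by a constant. On $\mathbb Z^n$ the corresponding operation replaces $f$ by $f(b+kx)$, and scaling algorithms rest on two facts about it. The first is *scalability*: the new function has the same kind of convexity as $f$. The second is *proximity*: its minimizers lie near minimizers of $f$.

Neither fact is automatic. Moriguchi, Murota, Tamura, and Tardella [5] showed that the integrally convex functions of Favati and Tardella [2] are not scalable for $n\ge3$. For the distance from a local minimizer at scale $k$ to a global minimizer they gave a quadratic lower bound and a superexponential upper bound in $n$. They asked for intermediate classes that are stable under scaling.

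Such classes were found in [6, 14] by prescribing how midpoints are rounded. Fujishige and Tardella [3] placed them in the framework of *discrete 2-convexity*, which is based on inequalities

$$f(x)+f(y)\ \ge\ f(x+u)+f(x+v),\qquad u+v=y-x,\quad \|u-v\|_\infty\le1. \tag{1.1}$$

The choice of $u$ and $v$ is called an orientation. They proved scalability and the proximity bound $n(k-1)$ for locally hereditary orientations. On the whole lattice, however, heredity allows only coordinatewise roundings (see Section 5.1). It also excludes M$^\natural$-convex functions in general, although they have the same proximity bound [7].

In this paper we ask what makes a midpoint inequality scalable, and why the number $n(k-1)$ occurs for such different classes. Our results are the following.

1. Every translation-invariant orientation is scalable (Theorem 3.2). Among translation-invariant weak midpoint inequalities at distance two, exactly those of the form (1.1) are preserved by scaling (Theorem 3.3).

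2. We introduce a *simultaneous exchange property*, shared by M$^\natural$-convex and L$^\natural$-convex functions. Under it, the sharp proximity bound for minimizers over a coset of a finite-index subgroup $\Lambda$ is $D(\mathbb Z^n/\Lambda)-1$ (Theorem 6.1). For $\Lambda=k\mathbb Z^n$ we get $n(k-1)$ when $k$ is a prime power, and $nk-1$ for every $k$.

3. Under either of two conditions, (A) and (B) of Section 4.2, a translation-invariant orientation gives parallelogram inequalities and the bound $n(k-1)$ for all $k$, with local minimality alone (Theorems 4.2 and 6.2). This covers doubly exponentially many orientations, every translation-invariant rounding of midpoints imposed on all pairs of points, and every integrally convex quadratic-plus-separable function on a box.

Translation invariance alone gives a weaker bound that still depends only on the group (Theorem 6.3). Discrete 2-convexity alone gives no such bound (Example 3).

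The zero-sum result we use is Olson's theorem [12]. Paat, Weismantel, and Weltge [13] applied it to proximity in mixed-integer linear programming, and Lemma 2.3 below is due to them. For totally unimodular systems, proximity results are known under scaling [4] and under a congruence constraint [11]. For positive definite integrally convex quadratic functions on all of $\mathbb Z^n$, a bound of order $nk$ can also be derived from the short Voronoi paths of Bonifas and Dadush [1]. Our functions need not have a matrix description, and the required decompositions are obtained from midpoint or exchange inequalities.

Section 2 contains definitions and Section 3 treats scalability. The exchange property is studied in Section 4 and verified for several classes in Section 5. Section 6 gives the proximity theorems, and Section 7 lists what remains open.

## 2. Definitions

Unless stated otherwise, functions $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ have a nonempty effective domain $\mathrm{dom}(f)$. Put $[n]=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. A *unit step* is a nonzero vector in $\{0,\pm1\}^n$.

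We write $w\sqsubseteq z$ if each $w(i)$ lies between $0$ and $z(i)$. For vectors $d_1,\dots,d_m$ and $J\subseteq[m]$ put $d_J=\sum_{j\in J}d_j$. The vectors are *conformal to* $z$ if $d_J\sqsubseteq z$ for all $J$.

For a positive integer $k$ and $b\in\mathrm{dom}(f)$, the function $x\mapsto f(b+kx)$ is a *$k$-scaling* of $f$. A point $\hat x\in\mathrm{dom}(f)$ is *$k$-locally minimal* if $f(\hat x)\le f(\hat x+kd)$ for all unit steps $d$.

### 2.1. Integral convexity and discrete 2-convexity

For $x\in\mathbb R^n$ let $N(x)=\{u\in\mathbb Z^n\mid \|u-x\|_\infty<1\}$. Let $\bar f(x)$ be the value at $x$ of the lower convex envelope of the restriction of $f$ to $N(x)$. The function $f$ is *integrally convex* if $\bar f$ is convex [2]. In this case every integer point in the convex hull of $\mathrm{dom}(f)$ belongs to $\mathrm{dom}(f)$. Moreover, for $x,x+z\in\mathrm{dom}(f)$ we have a *weak midpoint inequality*

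$$f(x)+f(x+z)\ \ge\ 2\,\mathbb E f(x+U) \tag{2.1}$$

for some random vector $U\in N(z/2)$ with mean $z/2$.

A *halving* of $z\in\mathbb Z^n$ is an unordered pair $\{u,v\}$ of integer vectors, possibly equal, with $u+v=z$ and $\|u-v\|_\infty\le1$. Its members are conformal to $z$, and they are nonzero if $\|z\|_\infty\ge2$. The function $f$ is *discrete 2-convex* if, whenever $\|y-x\|_\infty\ge2$, inequality (1.1) holds for some halving of $y-x$.

We use the following known facts.

**Proposition 2.1** ([2, 3, 5, 6]):

(a) *Discrete 2-convex functions are integrally convex.*

(b) *A 1-locally minimal point of an integrally convex function is a minimizer.*

(c) *Suppose that for all $x,y\in\mathrm{dom}(f)$ with $\|y-x\|_\infty\ge2$ there is an integer vector $d\sqsubseteq y-x$, different from $0$ and $y-x$, with $f(x)+f(y)\ge f(x+d)+f(y-d)$. Then $f$ is discrete 2-convex.*

### 2.2. Translation-invariant orientations

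A *rule* $\rho$ assigns a halving $\rho(z)$ to every $z\in\mathbb Z^n$ with $\|z\|_\infty\ge2$. No relation between the halvings of different vectors is required. We call $f$ *$\rho$-convex* if, for each such $z$ and $\rho(z)=\{u,v\}$,

$$f(x)+f(x+u+v)\ \ge\ f(x+u)+f(x+v)\qquad(\forall x\in\mathbb Z^n). \tag{2.2}$$

In the language of [3], the orientation of a pair of points depends only on their difference. For a fixed rule, sums and translates of $\rho$-convex functions are $\rho$-convex.

### 2.3. Zero-sum sequences

The *Davenport constant* $D(G)$ of a finite abelian group $G$ is the least $m$ such that every sequence of $m$ elements of $G$ has a nonempty subsequence with sum zero. For a cyclic group it equals the order of the group.

**Proposition 2.2** (Olson [12]): *If $k$ is a prime power, then $D((\mathbb Z/k\mathbb Z)^n)=n(k-1)+1$.*

The next lemma is a special case of a result in [13]. We include the short proof.

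**Lemma 2.3:** *Let $d_1,\dots,d_m\in\mathbb Z^n$ have the same nonzero $i$th component, and let $m\ge nk$. Then $\sum_j c_jd_j\in k\mathbb Z^n\setminus\{0\}$ for some $c_1,\dots,c_m\in[0,1]$.*

*Proof.* For a prime $p$ take $\lceil p/k\rceil$ copies of each $d_j$. There are at least $np$ vectors, so Proposition 2.2 gives integers $0\le a_j\le\lceil p/k\rceil$, not all zero, with $\sum_j a_jd_j\in p\mathbb Z^n$. The vector $w_p=\sum_j(ka_j/p)d_j$ belongs to $k\mathbb Z^n\setminus\{0\}$, and its coefficients are at most $1+k/p$. The vectors $w_p$ are bounded, so one value occurs for infinitely many $p$. Take a convergent subsequence of the corresponding coefficients. □

## 3. Scalability and Discrete 2-convexity

### 3.1. Every rule is scalable

The scalability proofs in [3, 6] pass through parallelogram inequalities for a canonical decomposition of $y-x$. The summation technique used there can instead be applied to each inequality (2.2) separately.

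**Lemma 3.1:** *Suppose that $\mathrm{dom}(f)$ contains all integer points of its convex hull and that (2.2) holds for given $u,v\in\mathbb Z^n$. Then it holds for $ku,kv$ for every positive integer $k$.*

*Proof.* We may assume that $x$ and $x+k(u+v)$ belong to $\mathrm{dom}(f)$. Put $F(s,t)=f(x+su+tv)$ for integers $0\le s,t\le k$. The values $F(s,s)$ are finite by the assumption on the domain. By (2.2),

$$F(s,t)+F(s+1,t+1)\ \ge\ F(s+1,t)+F(s,t+1)\qquad(0\le s,t<k). \tag{3.1}$$

If $s>t$, then finiteness of $F(s-1,t)$ and $F(s,t+1)$ implies finiteness of $F(s,t)$. The case $s<t$ is symmetric. By induction on $|s-t|$, all values of $F$ are finite. Summing (3.1) now gives $F(0,0)+F(k,k)\ge F(k,0)+F(0,k)$. □

**Theorem 3.2** (Scalability): *For every rule $\rho$ and every positive integer $k$, each $k$-scaling of a $\rho$-convex function $f$ is $\rho$-convex. In particular, a $k$-locally minimal point $\hat x$ minimizes $f$ over $\hat x+k\mathbb Z^n$.*

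*Proof.* By Proposition 2.1(a), Lemma 3.1 applies to every halving $\rho(z)$. For the second assertion apply Proposition 2.1(a), (b) to $f(\hat x+kx)$. □

### 3.2. Scalability forces two-point inequalities

Choose one vector from each pair $\pm z$ with $\|z\|_\infty=2$. For each chosen $z$ fix a random vector $U_z\in N(z/2)$ with mean $z/2$, and put

$$L_zf(x)=f(x)+f(x+z)-2\,\mathbb Ef(x+U_z).$$

Let $\mathfrak F$ be the class of functions whose effective domain is a box and which satisfy $L_zf(x)\ge0$ for all chosen $z$, whenever $x$ and $x+z$ lie in that box. These functions are integrally convex by the local characterization in [2].

We say that $U_z$ is *two-point* if it is uniformly distributed on a halving of $z$. Exactly in this case, $L_zf\ge0$ is a 2-convexity inequality.

**Theorem 3.3:**

(a) *For a chosen $z$, the set of real-valued functions with $L_zf\ge0$ is closed under 2-scaling if and only if $U_z$ is two-point.*

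(b) *If every $U_z$ is two-point, then $\mathfrak F$ is closed under all scalings. If $\mathfrak F$ is closed under 2-scaling, then $U_z$ is two-point for every chosen $z$ having exactly one component of absolute value two.*

*Proof.* The sufficiency statements follow from Lemma 3.1. For necessity, suppose that $U_z$ is not two-point. After permuting coordinates and changing signs, we may assume that $z\ge0$ and $z(1)=2$.

(a) Choose $w\in\mathbb R^n$ so that $\langle w,\cdot\rangle$ is injective on $N(z/2)$, and put $Y=\langle w,U_z-z/2\rangle$. Neither the injectivity nor $Y$ depends on $w(1)$. Since $\mathbb EY=0$, there is $\theta\ge0$ with $\cosh\theta=\mathbb Ee^Y$. Adjust $w(1)$ so that $\langle w,z\rangle=2\theta$. For $e_j(x)=\exp(j\langle w,x\rangle)$ we have

$$L_ze_j(x)=2e_j(x+z/2)\bigl(\cosh j\theta-\mathbb Ee^{jY}\bigr). \tag{3.2}$$

The last factor vanishes for $j=1$. It is a finite linear combination of real exponentials in $j$. If it vanished for all $j=1,2,4,\dots$, all its coefficients would vanish, and $Y$ would be uniform on $\{\theta,-\theta\}$. By injectivity, $U_z$ would then be two-point.

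Hence $L_ze_j=0$ and $L_ze_{2j}(0)\ne0$ for some $j$. For a suitable sign, $g=\pm e_j$ satisfies $L_zg=0$, whereas $g(2x)$ violates the inequality at $0$.

(b) We may now assume that $z=(2,1,\dots,1,0,\dots,0)$ with $r$ ones. Define

$$q(x)=\sum_{i=2}^{r+1}\Bigl((x(1)-x(i))^2+(r+1)\,x(i)^2\Bigr).$$

Consider a chosen vector $z'$ supported on $[r+1]$, and put $\delta=2U_{z'}-z'$. Then $L_{z'}q$ is the constant $\frac12(q(z')-\mathbb Eq(\delta))$. Note that $|\delta(i)|=|z'(i)|$ if $|z'(i)|\le1$, and $\delta(i)=0$ otherwise.

If $|z'(i)|=2$ for some $i\ge2$, then $q(z')-q(\delta)\ge4(r+1)-4r>0$. Otherwise $z'(1)=2\varepsilon$ with $\varepsilon=\pm1$, and

$$q(z')-q(\delta)=4\sum_{i=2}^{r+1}(1-\varepsilon z'(i)).$$

Thus $L_zq=0$, and $L_{z'}q>0$ for every other such $z'$.

Let $f=Mq+g$ on the box between $0$ and $2z$, with $g$ from (a), and let $f=+\infty$ elsewhere. The box is finite, so $f\in\mathfrak F$ for large $M$. Since $q(2x)=4q(x)$, the function $f(2x)$ violates the inequality for $z$ at $0$. □

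## 4. The Simultaneous Exchange Property

### 4.1. Definition and operations

We say that $f$ has the *simultaneous exchange property* if the following holds.

**(SX)** Let $x,y\in\mathrm{dom}(f)$, $i\in[n]$, and $m=|y(i)-x(i)|$. There are unit steps $d_1,\dots,d_m$, conformal to $y-x$, with $d_j(i)\ne0$ and $y-d_j\in\mathrm{dom}(f)$ for all $j$, such that

$$f(x+d_J)\ \le\ f(x)+\sum_{j\in J}\bigl(f(y)-f(y-d_j)\bigr)\qquad(\forall J\subseteq[m]). \tag{4.1}$$

The steps need not add up to $y-x$. For $|J|=1$, inequality (4.1) is an ordinary exchange inequality. Hence (SX) implies discrete 2-convexity by Proposition 2.1(c). Discrete convex functions of one variable satisfy (SX), and the property is invariant under translations, permutations, and sign changes of the variables.

**Proposition 4.1:** *The following operations preserve* (SX), *provided that the result has a nonempty effective domain.*

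(a) *Projection $g(x)=\min_{x'}f(x,x')$, if the minimum is attained for every $x$.*

(b) *Addition of two functions sharing one variable, $f(x,t)+g(t,x')$ with $t\in\mathbb Z$.*

(c) *Addition of a separable convex function.*

*Proof.* (a) Lift the two given points to points at which the minima are attained, and apply (SX) to $f$. Delete the additional components of the steps. Since $g(x)\le f(x,x')$ for all $x'$, inequality (4.1) for $g$ follows.

(b) By symmetry, suppose that $i$ is a variable of $f$. Take the steps given by (SX) for $f$ and $i$, and those for $g$ and $t$. By conformality, the number of steps for $f$ that change $t$ is at most the number of steps for $g$. Join each of them with a different step for $g$; their $t$-components agree. Extend the other steps for $f$ by zeros. Adding the two inequalities (4.1) proves the assertion.

(c) Apply (b) repeatedly with functions $g$ of one variable. □

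### 4.2. Parallelogram inequalities without heredity

For a $\rho$-convex function $f$ we consider the following two conditions. Both concern only vectors $z$ with $\|z\|_\infty=2$.

**(A)** There is a *potential* $\psi:\{0,\pm1\}^n\to\mathbb R$ such that, for each such $z$, the halving $\rho(z)$ is the unique minimizer of $\psi(u)+\psi(v)$ among the halvings of $z$.

**(B)** For each such $z$, with $\rho(z)=\{u,v\}$, and each halving $\{u',v'\}$ of $z$, the function

$$\Delta(w)=f(w+u')+f(w+v')-f(w+u)-f(w+v), \tag{4.2}$$

defined where all four terms are finite, does not take both a positive and a negative value.

Condition (A) restricts only the rule. Condition (B) says that the preference of $f$ between the two halvings is never reversed.

**Theorem 4.2** (Parallelogram Inequality): *Let $f$ be $\rho$-convex and suppose* (A) *or* (B). *For distinct $x,y\in\mathrm{dom}(f)$ there are unit steps $d_1,\dots,d_\ell$, conformal to $y-x$ and with sum $y-x$, such that $F(J)=f(x+d_J)$ is finite and supermodular. Consequently,*

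$$f(x)+f(y)\ \ge\ f(x+d_J)+f(y-d_J)\qquad(\forall J\subseteq[\ell]), \tag{4.3}$$

*and $f$ satisfies* (SX).

*Proof.* We proceed in three steps.

(I) Call a family of nonzero integer vectors a *frame* if it is conformal to $y-x$, has sum $y-x$, and satisfies $x+d_J\in\mathrm{dom}(f)$ for all $J$. The single vector $y-x$ is a frame.

Merging two members of a frame into their sum gives a frame. So does splitting a member $d_j$ with $\|d_j\|_\infty\ge2$ into the two members of $\rho(d_j)$. Indeed, (2.2) applies with the same halving to $x+d_J$ and $x+d_J+d_j$ for every $J\not\ni j$. A frame has at most $\|y-x\|_1$ members, so repeated splitting ends with a frame of unit steps.

Let $\mathcal D$ be the finite set of frames of unit steps with the fewest members. For a frame in $\mathcal D$ and $j\ne l$ we have $\|d_j+d_l\|_\infty=2$, since otherwise the two steps could be merged into one unit step. By conformality, $\{d_j,d_l\}$ is a halving of $d_j+d_l$. Replacing it by $\{u,v\}=\rho(d_j+d_l)$ is a merging followed by a splitting, and gives another frame in $\mathcal D$.

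(II) It suffices to find a frame in $\mathcal D$ with

$$f(w+d_j)+f(w+d_l)\ \le\ f(w)+f(w+d_j+d_l) \tag{4.4}$$

for all $j\ne l$ and all $w=x+d_J$ with $j,l\notin J$.

Under (A), choose the frame minimizing $\sum_j\psi(d_j)$. By (I), each pair $\{d_j,d_l\}$ equals $\rho(d_j+d_l)$, so (4.4) is an instance of (2.2).

Under (B), choose the frame minimizing $\sum_Jf(x+d_J)$. Fix $j\ne l$ and take $\{u',v'\}=\{d_j,d_l\}$ in (4.2). The replacement in (I) decreases the objective by the sum of $\Delta(x+d_J)$ over all $J$ avoiding $j$ and $l$. This sum is therefore nonpositive. By (B), every term is nonpositive. Hence the left side of (4.4) is at most $f(w+u)+f(w+v)$, and (2.2) gives (4.4).

(III) The inequalities (4.4) say that $F$ is supermodular. Applying supermodularity to $J$ and its complement gives (4.3). Also, the increment of $F$ on adding $j$ to any set is at most

$$F([\ell])-F([\ell]\setminus\{j\})=f(y)-f(y-d_j).$$

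This gives (4.1). Exactly $|y(i)-x(i)|$ of the steps have $d_j(i)\ne0$, and these steps verify (SX). □

**Lemma 4.3:** *If a $\rho$-convex function satisfies* (A) *or* (B), *then so does each of its scalings.*

*Proof.* By Theorem 3.2 the rule is unchanged, which settles (A). For (B), put $p=u-u'$ and $q=v-u'$. Then (4.2) becomes

$$f(a)+f(a+p+q)-f(a+p)-f(a+q) \tag{4.5}$$

with $a=w+u'$. For a $k$-scaling we get the same expression with $kp,kq$ in place of $p,q$, at a suitable point $a$. If its four points lie in $\mathrm{dom}(f)$, then so do all points $a+sp+tq$ with integers $0\le s,t\le k$. The expression is then a sum of $k^2$ finite expressions (4.5), and inherits their sign. □

## 5. Special Cases

### 5.1. Hereditary orientations [3, 6, 14]

Fix $s_i^+,s_i^-\in\{\pm1\}$ for $i\in[n]$. Define $\rho(z)=\{u,v\}$ by letting $u(i)-v(i)$ be $s_i^+$ for positive odd $z(i)$, and $s_i^-$ for negative odd $z(i)$. We call such a rule *coordinatewise*. Global discrete midpoint convexity [6] has $s_i^+=s_i^-=1$. Directed discrete midpoint convexity [14] has $s_i^+=1$ and $s_i^-=-1$.

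Every coordinatewise rule satisfies (A). Indeed, put

$$\lambda(d)=\sum_{d(i)>0}s_i^+d(i)+\sum_{d(i)<0}s_i^-d(i),\qquad \psi=-\lambda^2 .$$

Over the halvings $\{u,v\}$ of $z$, the sum $\lambda(u)+\lambda(v)$ is constant, and $|\lambda(u)-\lambda(v)|$ is uniquely maximized by $\rho(z)$.

Heredity in [3] requires two pairs $(x',y')$ and $(x,y)$ to have the same orientation on the support of $y'-x'$ whenever $x',y'$ lie in the box spanned by $x,y$ and $y'-x'\sqsubseteq y-x$. Suppose that this holds throughout $\mathbb Z^n$. A pair with $y(i)>x(i)$ then has the same $i$th sign as $(x,x+\chi_i)$. Any two pairs of the latter form lie in a common box, so they also have the same $i$th sign. The case $y(i)<x(i)$ is analogous. Hence the orientation is coordinatewise, and there are at most $4^n$ possibilities.

In contrast, every generic $\psi$ defines a rule satisfying (A). For $n\ge3$ there are at least $2^{2^{n-3}}$ such rules. To see this, note that each vector $(2,1,1,2a)$ with $a\in\{0,1\}^{n-3}$ has two halvings, and all these halvings are disjoint.

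### 5.2. Arbitrary roundings of midpoints

For each $c\in\{0,1\}^n$ choose any $\delta_c\in\{0,\pm1\}^n$ with the same support as $c$. Put $\mu_\pm(s)=\frac12(s\pm\delta_{s\bmod2})$. Suppose that

$$f(x)+f(y)\ \ge\ f(\mu_+(x+y))+f(\mu_-(x+y))\qquad(\forall x,y\in\mathbb Z^n). \tag{5.1}$$

Since $\mu_\pm(2x+z)=x+\mu_\pm(z)$, the function $f$ is $\rho$-convex for $\rho(z)=\{\mu_+(z),\mu_-(z)\}$. Applying (5.1) to $w+u'$ and $w+v'$ gives $\Delta(w)\ge0$. Thus (B) holds for every choice of the signs.

The choice $\delta_c=c$ gives L$^\natural$-convex functions [7]. Alternating signs give multimodular functions [8].

### 5.3. Quadratic-plus-separable functions

Suppose that on its effective domain

$$f(x)=q(x)+\sum_{i\in[n]}\varphi_i(x(i)), \tag{5.2}$$

where $q$ is a quadratic form and the $\varphi_i$ are arbitrary real-valued functions.

**Proposition 5.1:** *If a function of the form (5.2) is $\rho$-convex, then it satisfies* (B). *If it is integrally convex and its effective domain is a box, possibly unbounded, then it is $\rho$-convex for some rule $\rho$.*

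*Proof.* Two halvings of $z$ have the same unordered pair of entries in each coordinate. Therefore (4.2) equals the constant $q(u')+q(v')-q(u)-q(v)$, which proves (B).

For the second assertion, let $\rho(z)=\{u,v\}$ minimize $q(u)+q(v)$. Let $x,x+z\in\mathrm{dom}(f)$ and take $U$ as in (2.1). On $N(z/2)$, the difference $f(x+a)-f(x+z-a)$ is a linear function of $a-z/2$. Its expectation at $a=U$ is zero. Hence

$$f(x)+f(x+z)\ \ge\ \mathbb E\bigl(f(x+U)+f(x+z-U)\bigr)\ \ge\ f(x+u)+f(x+v).\qquad\square$$

In particular, for an arbitrary rule $\rho$, condition (B) holds for a separable convex function restricted to any set whose indicator function is $\rho$-convex.

### 5.4. Totally unimodular systems

Let $f(x)=\sum_e\varphi_e((Ax)(e))$, where $A$ is totally unimodular and each $\varphi_e:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is discrete convex. By the Hoffman–Kruskal theorem there is an integer vector $u$ with

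$$\lfloor z/2\rfloor\le u\le\lceil z/2\rceil,\qquad \lfloor Az/2\rfloor\le Au\le\lceil Az/2\rceil .$$

Put $v=z-u$ and $\rho(z)=\{u,v\}$. Convexity of each $\varphi_e$ gives $f(w+u')+f(w+v')\ge f(w+u)+f(w+v)$ for all integer vectors $u',v'$ with sum $z$. Hence $f$ is $\rho$-convex and satisfies (B).

### 5.5. M-/M$^\natural$-convex functions [7, 9]

A function $f$ is *M-convex* if, for $x,y\in\mathrm{dom}(f)$ and $x(i)<y(i)$, there is $j$ with $x(j)>y(j)$ such that

$$f(x)+f(y)\ \ge\ f(x+\chi_i-\chi_j)+f(y-\chi_i+\chi_j). \tag{5.3}$$

An *M$^\natural$-convex* function is the projection of an M-convex function along one coordinate. These classes are not closed under scaling [5], but they have the exchange property.

**Proposition 5.2:** *M-convex and M$^\natural$-convex functions satisfy* (SX).

*Proof.* By Proposition 4.1(a) it suffices to consider an M-convex function $f$. Replacing $f(x)$ by $f(-x)$ if necessary, assume $m=y(i)-x(i)>0$.

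Put $x_0=x$. For $s=1,\dots,m$ apply (5.3) to $x_{s-1}$ and $y$. We get $d_s=\chi_i-\chi_{j_s}$ and $x_s=x_{s-1}+d_s$ with

$$f(x_s)-f(x_{s-1})\ \le\ f(y)-f(y-d_s), \tag{5.4}$$

where all terms are finite. The steps are conformal to $y-x$.

For $s\ne t$ apply (5.3) to $w$ and $w+d_s+d_t$. Either possible choice of $j$ yields

$$f(w)+f(w+d_s+d_t)\ \ge\ f(w+d_s)+f(w+d_t).$$

Thus consecutive steps of a path in $\mathrm{dom}(f)$ can be interchanged. It follows that $F(J)=f(x+d_J)$ is finite and supermodular. Consequently,

$$F(J)-F(\emptyset)\ \le\ \sum_{s\in J}\bigl(f(x_s)-f(x_{s-1})\bigr),$$

and (5.4) gives (4.1). □

By Proposition 4.1, functions from Sections 5.1–5.5 can be joined along single variables and then projected, with attained minima, without losing (SX).

## 6. Proximity Results

### 6.1. Minimizers over cosets

The proximity proof in [3] finds $k$ equal steps in a decomposition of $y-x$. Our decompositions need not repeat any step. It is enough, however, that some of the steps add up to a vector of the sublattice.

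**Theorem 6.1** (Proximity for Cosets): *Let $f$ satisfy* (SX). *Let $\Lambda\subseteq\mathbb Z^n$ be a subgroup of finite index, let $C$ be a coset meeting $\mathrm{dom}(f)$, and put $R=D(\mathbb Z^n/\Lambda)-1$.*

(a) *If $\hat x$ minimizes $f$ over $C$, then $f$ has a minimizer $x^*$ with $\|x^*-\hat x\|_\infty\le R$.*

(b) *If $x^*$ minimizes $f$, then $f$ has a minimizer $\hat x$ over $C$ with $\|x^*-\hat x\|_\infty\le R$.*

*For $\Lambda=k\mathbb Z^n$ we have $R=n(k-1)$ if $k$ is a prime power. For this subgroup and every $k$, both statements also hold with $R=nk-1$.*

*Proof.* Let $x\in C\cap\mathrm{dom}(f)$ and $y\in\mathrm{dom}(f)$ satisfy $m=|y(i)-x(i)|>R$ for some $i$. Take the steps given by (SX). We claim that there are $c_j\in[0,1]$ such that $w=\sum_jc_jd_j$ belongs to $\Lambda\setminus\{0\}$ and

$$f(x+w)\ \le\ f(x)+\sum_jc_j\bigl(f(y)-f(y-d_j)\bigr). \tag{6.1}$$

If $m\ge D(\mathbb Z^n/\Lambda)$, then $d_J\in\Lambda$ for some nonempty $J$. This vector is nonzero by conformality, and (6.1) is (4.1).

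If $\Lambda=k\mathbb Z^n$ and $m\ge nk$, take the $c_j$ from Lemma 2.3. Choose $J$ at random, including each $j$ with probability $c_j$. Since $\bar f$ is convex and $w$ is integral, $f(x+w)\le\mathbb Ef(x+d_J)$. Taking expectations in (4.1) proves the claim. In both cases $w\sqsubseteq y-x$.

(a) Take $x=\hat x$. Then $f(x+w)\ge f(x)$, so (6.1) gives $f(y-d_j)\le f(y)$ for some $j$. Replacing $y$ by $y-d_j$ decreases $\|y-\hat x\|_1$. Thus every $y\in\mathrm{dom}(f)$ can be moved to within $\ell_\infty$-distance $R$ of $\hat x$ without increasing $f$. The best of the finitely many points in this ball is a global minimizer.

(b) Take $y=x^*$. Then (6.1) gives $f(x+w)\le f(x)$. The point $x+w$ lies in $C$ and is closer to $x^*$ in the $\ell_1$-norm. We conclude as in (a).

The value for prime powers is Proposition 2.2. □

The bound depends on the quotient group and not on the dimension. A single congruence modulo $k$ gives at most $k-1$. Scaling only $r$ of the variables by a prime power $k$ gives $r(k-1)$.

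### 6.2. Locally minimal points

We now combine Theorem 6.1 with scalability. This removes both the restriction on $k$ and the need to minimize over a whole coset.

**Theorem 6.2** (Proximity): *Let $f$ be $\rho$-convex and suppose* (A) *or* (B). *For every positive integer $k$ and every $k$-locally minimal point $\hat x$, there is a minimizer $x^*$ of $f$ with*

$$\|x^*-\hat x\|_\infty\le n(k-1).$$

*Proof.* We use induction on $k$. The case $k=1$ follows from Proposition 2.1(a), (b). Write $k=pk'$ with $p$ prime, and put $g(x)=f(\hat x+k'x)$.

By Theorem 3.2, $g$ is $\rho$-convex and $0$ minimizes $g$ over $p\mathbb Z^n$. By Lemma 4.3 and Theorem 4.2, $g$ satisfies (SX). Theorem 6.1 therefore gives a minimizer $a$ of $g$ with $\|a\|_\infty\le n(p-1)$.

The point $\hat x+k'a$ is $k'$-locally minimal for $f$. By induction it lies within distance $n(k'-1)$ of a minimizer of $f$. The total distance is at most $k'n(p-1)+n(k'-1)=n(k-1)$. □

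The bound is attained by L$^\natural$-convex functions [5, Example 4.2]. The theorem applies to the coordinatewise rules of Section 5.1 and to the $\rho$-convex functions of Sections 5.2–5.4.

### 6.3. Arbitrary rules

Without (A) and (B) we still obtain a bound in terms of the group alone.

**Theorem 6.3:** *If $f$ is $\rho$-convex for some rule $\rho$, then statements* (a) *and* (b) *of Theorem 6.1 hold with $R=2^{D(\mathbb Z^n/\Lambda)-1}-1$.*

*Proof.* We first prove the following claim for all $\rho$-convex functions, by induction on $r$. If $x,y\in\mathrm{dom}(f)$ and $\|y-x\|_\infty\ge2^{r-1}$, then (4.3) holds for some $r$ nonzero integer vectors that are conformal to $y-x$ and have sum $y-x$. They need not be unit steps.

The case $r=1$ is trivial. For $r\ge2$ put $g(w)=f(x+w)+f(y-w)$. Applying discrete 2-convexity to $x+w$ and $y-w$ shows that $g$ attains its minimum over $\mathbb Z^n$ at the members of some halving $\{u,v\}$ of $y-x$.

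The function $h(w)=f(w)+f(w+v)$ is $\rho$-convex and is finite at $x$ and $x+u$. Also $\|u\|_\infty\ge2^{r-2}$. The induction hypothesis for $h$ gives $u=d_1+\dots+d_{r-1}$, and its inequalities (4.3) read

$$g(0)+g(u)\ \ge\ g(d_J)+g(d_J+v)\qquad(\forall J\subseteq[r-1]).$$

Both terms on the right are at least $g(u)$, so both are at most $g(0)$. Taking $d_r=v$ proves the claim.

Now let $r=D(\mathbb Z^n/\Lambda)$. If $\|y-x\|_\infty>R$, the claim gives $w\in\Lambda\setminus\{0\}$ with $w\sqsubseteq y-x$ and $f(x)+f(y)\ge f(x+w)+f(y-w)$. For $x=\hat x$ this yields $f(y-w)\le f(y)$. For $y=x^*$ it yields $f(x+w)\le f(x)$. We finish as in Theorem 6.1. □

### 6.4. Sharpness and the role of the hypotheses

**Example 1:** The constant in Theorem 6.1 is best possible for every finite abelian group $G$. Let $g_1,\dots,g_m$ have no nonempty zero-sum subsequence, where $m=D(G)-1$. By maximality these elements generate $G$. Put $f(t,x)=-t$ on

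$$\Bigl\{(t,x)\ \Big|\ x\in\{0,-1\}^m,\ t+\sum_jx(j)=0\Bigr\}.$$

This function is M-convex. The kernel $\Lambda$ of $(t,x)\mapsto\sum_jx(j)g_j$ has quotient $G$ and meets $\mathrm{dom}(f)$ only at the origin. The unique minimizer has $t=m$.

**Example 2:** Under (SX) alone, minimality over a coset cannot be replaced by local minimality. The following is a version of the example in [10] and [5, Example 4.5].

Consider $r\times r$ matrices with entries in $\{0,\dots,k-1\}$. Let the domain consist of the vectors formed by the total sum $t$, the row sums, and the column sums of such a matrix, and put $f=-t$. Here $n=2r+1$. The sums range over two laminar families, so their matrix is totally unimodular. Hence $f$ satisfies (SX) by Section 5.4, Theorem 4.2, and Proposition 4.1(a).

A point $kd$ of the domain, with $d$ a unit step, would require a matrix entry equal to $k$. Thus the origin is $k$-locally minimal. The minimizer has $t=r^2(k-1)$.

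**Example 3:** For general discrete 2-convex functions there is no bound in terms of the group, even for $\mathbb Z/3\mathbb Z$. Write $|x|$ for the sum of the components of $x$, put $E=\{\pm1,\pm2\}$, and let

$$S=\{0\}\cup\{(t,x)\mid t\in[m],\ x\in\{0,1\}^{6m+2},\ |x|-6t\in E\}.$$

We show that $f(t,x)=-t$, with domain $S$, is discrete 2-convex.

Let $(t,x),(t',x')\in S$ with $t'\ge t+2$. Let $\{s,s'\}$ be the halving of $t+t'$, so that $t<s,s'<t'$. Every integer between $-4$ and $4$ is a sum of two elements of $E$. Hence

$$|x|+|x'|-6(t+t')=a+a'$$

for some $a,a'\in E$. Since $|x|\le6s+a\le|x'|$, there is a $\{0,1\}$-vector $u$ with $x\wedge x'\le u\le x\vee x'$ and $|u|=6s+a$. Both $(s,u)$ and $(s',x+x'-u)$ belong to $S$, and (1.1) holds with equality.

The origin is the only point of $S$ with $|x|\equiv0\pmod3$. Every minimizer of $f$ is at distance $m$ from it, and $m$ is arbitrary.

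## 7. Concluding Remarks

Scalability requires no consistency between the roundings of different difference vectors. It follows from translation invariance and the two-point form of the inequalities, and Theorem 3.3 shows that this form is essential. Proximity has a different source. The simultaneous exchange property reduces it to a zero-sum problem, which explains the common bound for M$^\natural$-convex and L$^\natural$-convex functions and extends it to congruence constraints.

Three questions are not settled here.

1. We have not proved the bound $n(k-1)$ for arbitrary $\rho$-convex functions without (A) or (B).
2. For functions satisfying only (SX), we do not know whether $nk-1$ can be replaced by $n(k-1)$ when $k$ is not a prime power.
3. The BS\*-convex functions discussed in [3] have orientations that vary with position, and we have not shown that they satisfy (SX).
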